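\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
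\newcommand{\ba}{\mathbf{a}}\newcommand{\bc}{\mathbf{c}}\newcommand{\bk}{\mathbf{k}}
\newcommand{\bn}{\mathbf{n}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bone}{\mathbf{1}}\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bLam}{\bm{\Lambda}}\newcommand{\bGam}{\bm{\Gamma}}\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bXi}{\bm{\Xi}}\newcommand{\bOm}{\bm{\Omega}}\newcommand{\bTh}{\bm{\Theta}}
\newcommand{\bUp}{\bm{\Upsilon}}\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bbR}{\mathbb{R}}\newcommand{\bbC}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\spn}{span}

\title{Double Averaging and Gradient Projection:\\ A Corrected Convergence Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
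This paper revisits the convergence theorem of Shahriari-Mehr, Bosch and Panahi for DAGP, a decentralized method for smooth convex problems with one constraint set per node. The theorem is false as stated: DAGP can diverge under its assumptions. We replace its spectral assumption by a stability and positive realness condition, and give a short proof of all its conclusions, with the optimality gap improved from $O(1/\sqrt N)$ to $O(1/N)$. We also show that, for the original choice of weights on a directed triangle, no choice of parameters makes DAGP converge on all problems.
\end{abstract}

\section{Introduction}

In decentralized constrained optimization, $M$ nodes of a communication graph cooperate to solve
\begin{equation}\label{eq:problem}
\min_{\bx\in\bbR^m}\ \sum_{v=1}^M f_v(\bx)\qquad\text{s.t.}\qquad \bx\in\bigcap_{v=1}^M S_v,
\end{equation}
where $f_v$ and $S_v$ are private to node $v$. Shahriari-Mehr, Bosch and Panahi \cite{SBP} proposed the Double Averaging and Gradient Projection (DAGP) algorithm for this problem on directed graphs. Their main result \cite[Theorem 2]{SBP} concerns the time averages of $N$ iterates with a fixed step size. It asserts squared consensus and feasibility errors of order $1/N$ and an optimality gap of order $1/\sqrt N$.

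Our aim is a simpler proof of this result. No proof of the statement as printed is possible, because the statement has counterexamples. The fault lies in its Assumption 5, a spectral condition that is meant to deliver a lower bound on a sum of quadratic forms and does not. We therefore change this one hypothesis. The algorithm and the other four assumptions are kept, and the conclusions are strengthened.

\subsection{Contributions}
\begin{itemize}
\item We disprove \cite[Theorem 2]{SBP} under both readings of the quantifiers in its Assumption 5. We also show that convergence on all problems forces a certain $M\times M$ matrix $\bK$ to be symmetric (Theorem~\ref{thm:false}).
\item We prove the corrected theorem, with better rates (Theorem~\ref{thm:rate}). The proof uses the projected gradient inequality, one change of variables and Parseval's identity. It needs no auxiliary optimization problem, adjoint sequence or spectral analysis of a block matrix.
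\item Given a mild stability condition, the new hypothesis holds whenever the lower bound sought in \cite{SBP} is true. For balanced Laplacian weights and small parameters, it holds as soon as $\bK$ is symmetric, so the corrected theorem is sharp in that class (Theorem~\ref{thm:scope}).
\end{itemize}

\subsection{Literature Review}
The related work falls into three groups.

\subsubsection{Analyses of DAGP}
The argument of \cite{SBP} sums a one-step inequality over time. It then tries to bound the resulting quadratic form through a constrained minimization, its KKT system and contour integrals of the inverse of a $9M\times9M$ matrix. Shahriari-Mehr and Panahi developed this method under the name aggregate lower-bounding \cite{SP}, with a different spectral hypothesis (see Remark~\ref{rem:later}), and extended it to an asynchronous algorithm \cite{SP2}. We know of no other convergence analysis of DAGP. We take from \cite{SBP} the one-step inequality, the linear recursion for the tracking variables, and the idea of summing before bounding. The first two are derived again below.

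\subsubsection{Passivity and primal-dual analysis}
The link between positive real functions and nonnegative Toeplitz forms goes back to Carath\'eodory and Toeplitz, and its use in stability proofs is the classical passivity method \cite{DV}. Related tools were applied to first-order methods by Lessard, Recht and Packard \cite{LRP}, and to distributed methods in \cite{Hat,Han}. In particular, Han \cite{Han} obtains an $O(1/N)$ rate for gradient tracking from dissipativity. Varying the multiplier to control a constraint residual is a standard device in the ergodic analysis of primal-dual methods; compare \cite{CP,Ayb}. We claim no novelty for these tools.

\subsubsection{Divergence over directed graphs}
Gharesifard and Cort\'es \cite{GC} showed that a saddle-point flow which converges on undirected graphs can fail on balanced directed graphs. Yuan, Ying, Zhao and Sayed \cite{YYZS} gave nonsymmetric weights for which EXTRA diverges at every step size. Theorem~\ref{thm:false}(b) is a result of this kind for DAGP, in which the instability is produced by nearly parallel constraint sets.

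\subsection{Paper Outline}
Section~\ref{sec:setting} recalls the algorithm and states the results, and Section~\ref{sec:examples} applies them to examples. The three theorems are proved in Appendices A, B and C. The convergence proof is Appendix B, which does not depend on the other two. We need one definition.

\begin{definition}[Positive realness]
A square matrix function $\bA(z)$ is \emph{positive real} if it is holomorphic on $|z|<1$ and $\re \bx^H\bA(z)\bx\ge0$ for all $|z|<1$ and all complex vectors $\bx$.
\end{definition}

\subsection{Mathematical Notation}
Local vectors are stacked as rows, so $\bX_n\in\bbR^{M\times m}$ has rows $\bx_n^v$. We put $f(\bX)=\sum_vf_v(\bx^v)$, and $\nabla f(\bX)$ has rows $\nabla f_v(\bx^v)$. Inner products and norms are Euclidean or Frobenius, and $^H$ is the conjugate transpose. The all-ones vector is $\bone$, the zero matrix is $\bO$, and $\bJ=\bI-\frac1M\bone\bone^T$. For a square matrix $\bA$ and $z\in\bbC$, we abbreviate
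\[
\bA_z=(1-z)\bI+z\bA .
\]

\section{Problem Setting and Algorithm}\label{sec:setting}

\subsection{Problem Formulation}
In \eqref{eq:problem}, every $S_v$ is closed and convex, and $P_S$ denotes the projection of each row $v$ of a matrix onto $S_v$. Performance is measured at the averages
\[
\bar\bx_N^v=\frac1N\sum_{n=0}^{N-1}\bx_n^v,\qquad \bar\bx_N=\frac1M\sum_v\bar\bx_N^v .
\]

\subsection{DAGP Algorithm}
Given real weight matrices $\bW,\bQ$ and parameters $\mu,\rho,\alpha>0$, the iteration of \cite{SBP} is
\begin{align*}
\bZ_n&=(\bI-\bW)\bX_n-\mu\big(\nabla f(\bX_n)-\bG_n\big),\qquad \bX_{n+1}=P_S(\bZ_n),\\
\bG_{n+1}&=\bG_n+\rho\big[\nabla f(\bX_n)-\bG_n+\tfrac1\mu(\bZ_n-\bX_{n+1})\big]+\alpha(\bH_n-\bG_n),\\
\bH_{n+1}&=\bH_n-\bQ(\bH_n-\bG_n).
\end{align*}
As in \cite{SBP}, an initialization is \emph{admissible} if $\bone^T\bH_0=\bzero^T$.

Let $\bB=\alpha\bI+\bQ$. For any fixed $\bLam\in\bbR^{M\times m}$, put $\bY_n=\mu(\bG_n-\bLam)$ and $\bE_n=\mu(\bH_n-\bG_n)$. After substituting $\bZ_n$, the last two updates are equivalent to the linear recursion
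\begin{equation}\label{eq:linear}
\begin{gathered}
\bY_n=\bY_{n-1}+\alpha\bE_{n-1}-\rho\bD_n,\qquad \bE_n=(\bI-\bB)\bE_{n-1}+\rho\bD_n,\\
\text{where}\quad \bD_n=\bX_n-(\bI-\bW)\bX_{n-1}.
\end{gathered}
\end{equation}
We regard $(\bX_n)$ as its input. If the recursion starts from rest, meaning that all variables vanish up to some time, the generating functions $\hat\bX=\sum_n\bX_nz^n$, etc., satisfy
\begin{equation}\label{eq:gf}
\hat\bD=\bW_z\hat\bX,\qquad \hat\bE=\rho\bB_z^{-1}\hat\bD,\qquad (1-z)\hat\bY=-\rho\bQ_z\bB_z^{-1}\hat\bD .
\end{equation}
Hence the generating function of $\bD_n-\bY_{n-1}$ is $\bT(z)\hat\bX$, where
\begin{equation}\label{eq:T}
\bT(z)=\Big(\bI+\frac{\rho z}{1-z}\,\bQ_z\bB_z^{-1}\Big)\bW_z .
\end{equation}
When $\bB$ is invertible, $(1-z)\bT(z)$ takes the value $\rho\bK$ at $z=1$, where
\[
\bK=\bB^{-1}\bQ\bW .
\]

\subsection{Convergence Analysis}

\subsubsection{Assumptions}
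The first five assumptions are those of \cite{SBP}, with the same numbering.

\begin{assumption}
The communication graph is strongly connected.
\end{assumption}

\begin{assumption}\label{as:opt}
Problem \eqref{eq:problem} has a solution $\bx^*$, and there are vectors $\bn^v$ in the normal cones of $S_v$ at $\bx^*$ such that $\sum_v(\nabla f_v(\bx^*)+\bn^v)=\bzero$.
\end{assumption}

\begin{assumption}\label{as:weights}
The matrices $\bW,\bQ$ follow the sparsity pattern of the graph, $\bone^T\bQ=\bzero^T$, $\ker\bW=\spn\{\bone\}$ and $\ker\bQ=\ker\bW^T$.
\end{assumption}

\begin{assumption}
Each $f_v$ is convex with an $L$-Lipschitz gradient, $L>0$.
\end{assumption}

As observed in \cite{SBP}, $\bQ\bW\bx=\bzero$ gives $\bW^T\bW\bx=\bzero$, hence $\bW\bx=\bzero$. So if $\bB$ is invertible, Assumption~\ref{as:weights} yields
\begin{equation}\label{eq:K}
\alpha\bone^T\bB^{-1}=\bone^T,\qquad \ker\bK=\spn\{\bone\},\qquad \operatorname{range}\bK=\bone^\perp .
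\end{equation}

The fifth assumption involves a further constant $\eta>0$ and the matrices $\bP=[\bI\ \bO\ \bO\ \bO]^T$,
\begin{gather*}
\bR=\begin{bmatrix}\bO&\bO&\bO&\bO\\ \bI&\bO&\bO&\bO\\ -\frac\rho\mu\bI&\frac\rho\mu(\bI-\bW)&\bI&\alpha\bI\\ \frac\rho\mu\bI&-\frac\rho\mu(\bI-\bW)&\bO&\bI-\bB\end{bmatrix},\qquad
\bF=\begin{bmatrix}\bS&z^{-1}\bI-\bR^T&\bO\\ z\bI-\bR&\bO&-\bP\\ \bO&-\bP^T&-\beta\bI\end{bmatrix},\\
\bS=\frac12\begin{bmatrix}(2-L\mu)\bI-2M\eta\bJ&(L\mu-1)\bI+\bW&-\mu\bI&\bO\\ (L\mu-1)\bI+\bW^T&-L\mu\bI&\bO&\bO\\ -\mu\bI&\bO&\bO&\bO\\ \bO&\bO&\bO&\bO\end{bmatrix}.
\end{gather*}

\begin{assumption}[Original spectral condition]\label{as:old}
For some $C>0$, every $\beta>0$ and all small complex $z\ne0$, the matrix
\begin{equation}\label{eq:old}
[\bI\ \ \bO\ \ \bO]\;\bF^{-1}\,[-(C+\beta)\bI\ \ \bI\ \ \bO]^T
\end{equation}
exists and does not have the eigenvalue $1$.
\end{assumption}

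The wording in \cite{SBP} leaves open whether the neighborhood of $z=0$ may depend on $\beta$. We call the reading \emph{pointwise} if it may and \emph{uniform} if it may not. The uniform reading is the stronger hypothesis. The only role of Assumption~\ref{as:old} in \cite{SBP} is to derive the bound
\begin{equation}\label{eq:alb}
\sum_{n=0}^{N-1}\ip{\bPsi_n}{\bS\bPsi_n}\ge-C\|\bPsi_0\|^2
\end{equation}
for all large $N$ and all sequences satisfying $\bPsi_{n+1}=\bR\bPsi_n+\bP\bX_{n+2}$ with arbitrary inputs $\bX_{n+2}$. We use the following condition instead.

\begin{assumption}[Replacement for Assumption~\ref{as:old}]\label{as:new}
(a) The spectral radius of $\bI-\bB$ is less than $1$. (b) The $M\times M$ function $\bT^L(z)=\bT(z)-L\mu(1-z)\bI$ is positive real.
\end{assumption}

Part (a) is mild. Suppose that $0<\alpha<1$ and that $\bQ$ has nonpositive off-diagonal entries and diagonal entries $q_{vv}\le\frac12$, as do the scaled Laplacians used in \cite{SBP}. Then the absolute column sums of $\bI-\bB$ are $|1-\alpha-q_{vv}|+q_{vv}<1$, so (a) holds.

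\subsubsection{Main Results}
The first theorem shows why a change of hypothesis is unavoidable.

\begin{theorem}\label{thm:false}
\leavevmode
\begin{itemize}
\item[(a)] There is an instance satisfying Assumptions 1--5, with Assumption~\ref{as:old} in the uniform reading, on which DAGP with $\bG_0=\bH_0=\bO$ gives $\sum_vf_v(\bar\bx_N^v)\to\infty$.
\item[(b)] Let Assumption~\ref{as:weights} hold, let $\bB$ be invertible, and suppose $\bK\ne\bK^T$. For all $\mu,\rho>0$, there are linear subspaces $S_v\subset\bbR^4$ and an admissible initialization such that, with all $f_v=0$, the error $\max_v\|\bar\bx_N-\bar\bx_N^v\|$ grows exponentially.
\end{itemize}
\end{theorem}

The second is the corrected convergence theorem.

\begin{theorem}\label{thm:rate}
Let Assumptions 1--4 and \ref{as:new} hold. For every admissible initialization, the iterates $\bX_n$ are bounded, $\|\bar\bx_N-\bar\bx^v_N\|^2=O(1/N^2)$ and $\dist^2(\bar\bx_N,S_v)=O(1/N^2)$ for all $v$, and
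\[
\Big|\sum_vf_v(\bar\bx_N^v)-\sum_vf_v(\bx^*)\Big|=O\Big(\frac1N\Big).
\]
\end{theorem}

The third describes its scope. A \emph{balanced Laplacian} is a matrix with nonpositive off-diagonal entries and zero row and column sums.

\begin{theorem}\label{thm:scope}
Let Assumption~\ref{as:weights} hold.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:new}(a), the bound \eqref{eq:alb} implies Assumption~\ref{as:new}(b), even if it is required only for $\bPsi_0=\bO$.
\item[(b)] Let $\bW,\bQ$ be balanced Laplacians with diagonal entries at most $\frac12$, and let $0<\alpha<1$ and $L\mu<\frac12$. If $\bK=\bK^T$, then Assumption~\ref{as:new} holds for all sufficiently small $\rho>0$. The threshold depends only on $\bW,\bQ,\alpha$ and $L\mu$.
\end{itemize}
\end{theorem}

Thus, in the setting of Theorem~\ref{thm:scope}(b), some $\rho$ makes the time averages of DAGP reach consensus and optimality on all problems if and only if $\bK$ is symmetric.

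\section{Examples}\label{sec:examples}

\subsection{The Directed Triangle}
On the directed $3$-cycle, the weights used in \cite{SBP} are $\bW=\bQ=\frac12(\bI-\bm\Pi)$, where $\bm\Pi$ is the cyclic shift. They have the eigenvalue $\lambda=\frac{\sqrt3}2e^{i\pi/6}$. The corresponding eigenvalue $\lambda^2/(\alpha+\lambda)$ of $\bK$ has argument in $(\pi/6,\pi/3)$, so $\bK$ is not symmetric. By Theorem~\ref{thm:false}(b), for \emph{every} $\mu,\rho,\alpha>0$, DAGP diverges on some problem satisfying Assumptions 1--4. Any valid replacement of Assumption~\ref{as:old} that involves only the weights and parameters must therefore exclude these weights.

The pointwise reading of Assumption~\ref{as:old} does not exclude them. By Lemma~\ref{lem:pointwise} in Appendix A, it holds here whenever $\alpha\notin\{1,2\}$ and $L$ avoids at most three values. Since $f_v=0$ is $L$-smooth for every $L$, this gives counterexamples to that reading with arbitrarily small step sizes.

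\subsection{Undirected Graphs}
On a connected undirected graph, the weights of \cite{SBP} satisfy $\bW=\bQ=\bW^T$, so $\bK=(\alpha\bI+\bW)^{-1}\bW^2$ is symmetric. Theorem~\ref{thm:rate} applies for $0<\alpha<1$, $\mu<1/(2L)$ and small $\rho$.

\subsection{A Graph with a One-Way Link}
Symmetry of $\bK$ does not force the graph to be undirected. For $\alpha=\frac34$, the matrices
\[
\bW=\frac1{20}\begin{bmatrix}5&-5&0\\-4&6&-2\\-1&-1&2\end{bmatrix},\quad
\bQ=\frac1{20}\begin{bmatrix}2&-2&0\\-1&6&-5\\-1&-4&5\end{bmatrix},\quad
\bK=\frac1{300}\begin{bmatrix}14&-16&2\\-16&29&-13\\2&-13&11\end{bmatrix}
\]
satisfy $\bB\bK=\bQ\bW$. Here node $3$ hears node $1$ but not conversely, and Theorem~\ref{thm:rate} applies for $\mu<1/(2L)$ and small $\rho$.

\section{Conclusion}
The convergence theorem of \cite{SBP} fails under its original spectral assumption. Under stability and positive realness, its conclusions hold with better rates and have a short proof. The symmetry of $(\alpha\bI+\bQ)^{-1}\bQ\bW$ is a requirement of the algorithm itself. Without it, a guarantee for DAGP needs further information about the problem, such as the geometry of the constraint sets.

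\appendix

\section*{Appendix A: Proof of Theorem 1}

We first simplify Assumption~\ref{as:old}. For $0<|z|<1/\|\bR\|$, put
\[
\bV=\frac z\beta\,\bP\bP^T(\bI-z\bR^T)^{-1},\qquad \bOm=z\bI-\bR-\bV\bS .
\]
In a linear system with matrix $\bF$, use the first and third block rows to eliminate the second and third block unknowns. This shows that $\bF$ is invertible exactly when $\bOm$ is, and that \eqref{eq:old} then equals $\bOm^{-1}(\bI+(C+\beta)\bV)$. Hence \eqref{eq:old} has the eigenvalue $1$ exactly when
\begin{equation}\label{eq:test}
(z-1)\bI-\bR-\bV\big(\bS+(C+\beta)\bI\big)
\end{equation}
is singular. Only the first block row of $\bV$ is nonzero.

\subsection*{Part (a)}
Take $M=m=1$, $\bW=\bQ=0$, $S_1=\bbR$, $f_1(x)=x^2$, $L=\alpha=2$ and $\mu=\rho=C=1$. Assumptions 1--4 hold with $x^*=0$. From $x_0=1$ and $g_0=h_0=0$, the iteration gives $h_n=0$, $x_{n+1}=g_n-x_n$ and $g_{n+1}=-2x_{n+1}$. Thus $x_n=-(-3)^{n-1}$ for $n\ge1$, and
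\[
\bar x_N=\frac{3+(-3)^{N-1}}{4N},\qquad f_1(\bar x_N)\to\infty .
\]

It remains to verify Assumption~\ref{as:old}. For every $\eta$,
\[
\bR=\begin{bmatrix}0&0&0&0\\1&0&0&0\\-1&1&1&2\\1&-1&0&-1\end{bmatrix},\qquad
\bS=\frac12\begin{bmatrix}0&1&-1&0\\1&-2&0&0\\-1&0&0&0\\0&0&0&0\end{bmatrix}.
\]
The first row of $\bV$ is $\frac z\beta\ba^T$, where $\ba=(\bI-z\bR)^{-1}\bP$ satisfies
\[
\ba^T=\Big(1,\ z,\ -\frac{z(1-z)}{1+z},\ \frac{z(1-z)}{1+z}\Big),\qquad
\ba^T\bS=\Big(\frac z{1+z},\ \frac12-z,\ -\frac12,\ 0\Big).
\]
For $s\ne1$, the common kernel of the last three rows of $s\bI-\bR$ is spanned by
\[
\bk(s)=\big(s(s+1),\ s+1,\ 1-s,\ s-1\big)^T .
\]
Since $\ba^T\bS\bk(z)=0$, the first entry of $\bOm\bk(z)$ is $z^2(z+1)\ne0$. So $\bF$ is invertible for every $\beta>0$. In the same way, \eqref{eq:test} is singular only if its first row annihilates $\bk(z-1)$, that is,
\[
\beta\big[(z-1)^2-\ba^T\bk(z-1)\big]=\ba^T(\bS+\bI)\bk(z-1).
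\]
At $z=0$ the bracket equals $1$ and the right side equals $-1$, and neither involves $\beta$. On a fixed disc around $0$, the equation therefore has no solution $\beta>0$. \qed

\subsection*{Part (b)}
Since $\bK\ne\bK^T$, there is $\by\in\bbC^M$ such that $\kappa=\by^H\bK\by$ is not real. The entries of $\by$ are not all equal, because $\bK\bone=\bzero$. Put $\bUp=\operatorname{diag}(\by)$. Identify $\bbR^4$ with $\bbC^2$ and, for a number $\delta>0$ chosen below, let
\[
S_v=\bbC\cdot(1,\sqrt\delta\,y_v).
\]
Then $\bigcap_vS_v=\{\bzero\}$. We construct a trajectory of the form $\bX_n=z^{-n}\bX$ with $0<|z|<1$.

Write $z=1-t$ and
\[
\bTh(t)=t\,\bT(z)=(t\bI+\rho z\bQ_z\bB_z^{-1})\bW_z,\qquad
d(t,\delta)=\det\big(\bTh(t)+\delta\,\bUp^H\bTh(t)\bUp\big).
\]
The rational function $\bTh$ has real coefficients and is holomorphic near $0$, with $\bTh(0)=\rho\bK$ and $\bTh(1)=\bI$. Both of its factors are singular at $t=0$. Hence $d(t,0)=\gamma t^k+O(t^{k+1})$ with $k\ge2$ and real $\gamma\ne0$. By \eqref{eq:K}, the adjugate of $\rho\bK$ is a nonzero real multiple of $\bone\bone^T$. Jacobi's formula then gives $\partial_\delta d(0,0)=\gamma'\kappa$ with real $\gamma'\ne0$. Consequently,
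\[
\varepsilon^{-k}d(\varepsilon\tau,\varepsilon^k)\to\gamma\tau^k+\gamma'\kappa\qquad(\varepsilon\downarrow0),
\]
locally uniformly in $\tau\in\bbC$. The limit has a root $\tau_0$ with $\re\tau_0>0$. For $k=2$ this holds because $\kappa$ is not real, and for $k\ge3$ because the roots are equally spaced on a circle around $0$. By Hurwitz's theorem, $d(\varepsilon\tau_\varepsilon,\varepsilon^k)=0$ for some $\tau_\varepsilon\to\tau_0$. Fix a small $\varepsilon$ and set $\delta=\varepsilon^k$ and $z=1-\varepsilon\tau_\varepsilon$. Then $0<|z|<1$, $\bB_z$ is invertible, and some $\bc\ne\bzero$ satisfies
\begin{equation}\label{eq:orth}
\bT(z)\bc+\delta\,\bUp^H\bT(z)\bUp\bc=\bzero .
\end{equation}

Let $\bX=[\bc\ \ \sqrt\delta\,\bUp\bc]\in\bbC^{M\times2}$. Its row $v$ lies in $S_v$, and \eqref{eq:orth} says that row $v$ of $\bT(z)\bX$ is orthogonal to $S_v$. Define $\bD,\bE,\bY$ from $\bX$ by the formulas \eqref{eq:gf}. Multiplying these four matrices by $z^{-n}$ gives a solution of \eqref{eq:linear}. With $\bG_n=\bY_n/\mu$ and $\bH_n=(\bY_n+\bE_n)/\mu$, we get
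\[
\bZ_{n-1}-\bX_n=\bY_{n-1}-\bD_n=-z^{-n}\bT(z)\bX .
\]
Thus $\bX_n=P_S(\bZ_{n-1})$, and this solution is a DAGP trajectory. It is admissible, because $\bone^T\bH_n$ is constant in $n$ and also equals $z^{-n}\bone^T\bH_0$. Finally, $\bJ\bX\ne\bO$, since $\bX\ne\bO$ and $\bigcap_vS_v=\{\bzero\}$. The consensus error
\[
\frac1N\sum_{n=0}^{N-1}\bJ\bX_n=\frac{z^{-N}-1}{N(z^{-1}-1)}\,\bJ\bX
\]
therefore grows exponentially. \qed

\subsection*{The earlier spectral hypotheses}
The following lemma, used in Section~\ref{sec:examples}, shows that the pointwise reading puts essentially no restriction on the step size.

\begin{lemma}\label{lem:pointwise}
Suppose that neither $1-\alpha$ nor $2-\alpha$ is an eigenvalue of $\bQ$. For all $\mu,\rho,\eta>0$ and all but at most $M$ values of $L$, Assumption~\ref{as:old} holds in the pointwise reading.
\end{lemma}
\begin{proof}
Fix $C$ and $\beta$, and let $z\to0$. The matrix \eqref{eq:test} tends to $-\bI-\bR$, which is invertible because $2-\alpha$ is not an eigenvalue of $\bQ$. It remains to show that $\bOm$ is invertible for small $z\neq0$. Divide its first block row by $z$ and set $z=0$. A null vector $(\bpsi_1,\dots,\bpsi_4)$ of the resulting matrix satisfies, by block rows two, four and three,
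\[
\bpsi_1=\bzero,\qquad \bpsi_4=\tfrac\rho\mu(\bI-\bB)^{-1}(\bI-\bW)\bpsi_2,\qquad \bpsi_3=-(\bI-\bQ)\bpsi_4 .
\]
The first block row then reads
\[
\big[(L\mu-1)\bI+\bW+\rho(\bI-\bQ)(\bI-\bB)^{-1}(\bI-\bW)\big]\bpsi_2=\bzero .
\]
This forces $\bpsi_2=\bzero$ for all but at most $M$ values of $L$.
\end{proof}

\begin{remark}
The uniform reading is rarely satisfied, which explains the special parameters in part (a). Suppose that $2-\alpha$ is not an eigenvalue of $\bQ$, put $z=\beta\tau$, and let $\beta\downarrow0$. The determinant of \eqref{eq:test} tends to a nonzero multiple of $\det(\bI+\tau\bP^T(\bS+C\bI)(\bI+\bR)^{-1}\bP)$. The coefficient of $\tau$ in this polynomial is $MC$ plus a constant. So for all but at most one $C$ there is a root $\tau\ne0$, and Hurwitz's theorem shows that the uniform reading fails for that $C$.
\end{remark}

\begin{remark}
One invalid step in \cite{SBP} is in its Lemma 3, which takes the limit of \eqref{eq:old} as $z\to0$. That limit never exists. Indeed, $\bOm\to-\bR$ and $\bV\to\bO$, so it would be an inverse of the singular matrix $-\bR$.
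\end{remark}

\begin{remark}\label{rem:later}
In the arXiv version of \cite{SP}, Definition 5(a) requires all nonzero zeros of
\[
p(z)=\det\begin{bmatrix}\bS&z^{-1}\bI-\bR^T\\ z\bI-\bR&-\beta^{-1}\bP\bP^T\end{bmatrix}
\]
to be simple (we have divided the first block row by $z$). Read literally, this cannot hold for DAGP. The row vector $(\bzero^T,\bzero^T,\bone^T,\bone^T)$ annihilates both $\bI-\bR$ and $\bP$, so $p(1)=0$. Transposition gives $p(z)=p(1/z)$, so $p'(1)=0$ as well.
\end{remark}

\section*{Appendix B: Proof of Theorem 2}

Since $\bW\bone=\bzero$, we may translate the problem so that $\bx^*=\bzero$. Put $f^*=f(\bO)$. Fix any $\bLam$ with $\bone^T\bLam=\bzero^T$, take the variables of \eqref{eq:linear}, and define the output
\[
\bXi_n=\bD_n-\bY_{n-1}-L\mu(\bX_n-\bX_{n-1}).
\]

\paragraph{Step 1: one iteration.}
Let $n\ge1$. Convexity and smoothness of $f$, and the projection inequality $\ip{\bZ_{n-1}-\bX_n}{\bX_n}\ge0$, give respectively
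\begin{align*}
f(\bX_n)-f^*&\le\ip{\nabla f(\bX_{n-1})}{\bX_n}+\tfrac L2\|\bX_n-\bX_{n-1}\|^2,\\
\mu\ip{\nabla f(\bX_{n-1})}{\bX_n}&\le\ip{\mu\bLam+\bY_{n-1}-\bD_n}{\bX_n}.
\end{align*}
Combining them and using $\|a-b\|^2=2\ip a{a-b}-\|a\|^2+\|b\|^2$, we obtain
\begin{equation}\label{eq:step}
\mu\big[f(\bX_n)-f^*-\ip{\bLam}{\bX_n}\big]+\tfrac{L\mu}2\big(\|\bX_n\|^2-\|\bX_{n-1}\|^2\big)\le-\ip{\bX_n}{\bXi_n}.
\end{equation}

\paragraph{Step 2: comparison with a solution from rest.}
Along any solution of \eqref{eq:linear}, the variable $\bU_n=\bY_n+\bB^{-1}(\alpha\bE_n+\rho\bQ\bX_n)$ satisfies
\begin{equation}\label{eq:U}
\bU_n-\bU_{n-1}=\rho\bB^{-1}\bQ(\bX_n-\bX_{n-1}-\bD_n)=-\rho\bK\bX_{n-1}.
\end{equation}
By \eqref{eq:K}, $\bone^T\bU_0=\mu\bone^T(\bH_0-\bLam)=\bzero^T$, and so $\bU_0=-\rho\bK\bX_{-1}$ for some matrix $\bX_{-1}$. Run \eqref{eq:linear} from rest at time $-2$ with the input $\bX_{-1},\bX_0,\bX_1,\dots$, and mark the resulting variables by primes. By \eqref{eq:U}, $\bU'_{-1}=\bO$ and $\bU_n'=\bU_n$ for all $n\ge0$. Therefore, for $n\ge0$,
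\[
\bXi_{n+1}-\bXi'_{n+1}=\bY_n'-\bY_n=\alpha\bB^{-1}(\bE_n-\bE_n')=\alpha\bB^{-1}(\bI-\bB)^n(\bE_0-\bE_0').
\]
By Assumption~\ref{as:new}(a), $\sum_{n\ge1}\|\bXi_n-\bXi_n'\|<\infty$.

\paragraph{Step 3: summation.}
Let $\mathbf p(z)=\sum_{n=-1}^N\bX_nz^{n+1}$. By \eqref{eq:T}, for $n\le N$ the coefficient of $z^{n+1}$ in $\bT^L(z)\mathbf p(z)$ is $\bXi'_n$. For $0<r<1$, Parseval's identity and Assumption~\ref{as:new}(b) give
\[
\sum_{n=-1}^Nr^{2n+2}\ip{\bX_n}{\bXi_n'}=\frac1{2\pi}\int_0^{2\pi}\re\tr\big(\mathbf p^H\bT^L\mathbf p\big)(re^{i\theta})\,d\theta\ge0 .
\]
Letting $r\to1$ shows that $-\sum_{n=1}^N\ip{\bX_n}{\bXi'_n}\le\ip{\bX_{-1}}{\bXi'_{-1}}+\ip{\bX_0}{\bXi'_0}$. Now sum \eqref{eq:step} and use Step 2. With $b_N=\max_{1\le n\le N}\|\bX_n\|$, we get
\begin{equation}\label{eq:main}
\mu\sum_{n=1}^N\big[f(\bX_n)-f^*-\ip{\bLam}{\bX_n}\big]+\tfrac{L\mu}2\|\bX_N\|^2\le C_{\bLam}(1+b_N),
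\end{equation}
where $C_{\bLam}\ge0$ does not depend on $N$.

\paragraph{Step 4: choice of $\bLam$.}
Let $\bLam^*$ have rows $\nabla f_v(\bzero)+\bn^v$. By Assumption~\ref{as:opt}, $\bone^T\bLam^*=\bzero^T$. The convex function $\Phi(\bX)=f(\bX)-f^*-\ip{\bLam^*}{\bX}$ is nonnegative on $\prod_vS_v$, and this set contains $\bX_n$ for $n\ge1$. Applying \eqref{eq:main} with $\bLam^*$ at an index attaining $b_N$ gives $\frac{L\mu}2b_N^2\le C_{\bLam^*}(1+b_N)$. So the iterates are bounded.

Next take $\bLam=\bLam^*+\bJ\bGam$. For each fixed $\bGam$, \eqref{eq:main} now shows that
\[
\sum_{n=1}^N\Phi(\bX_n)-\Big\langle\bGam,\ \bJ\sum_{n=1}^N\bX_n\Big\rangle
\]
is bounded above in $N$. The choice $\bGam=\bO$ bounds $\sum_n\Phi(\bX_n)$. Since $\Phi(\bX_n)\ge0$, the coordinate matrices and their negatives bound every entry of $\bJ\sum_n\bX_n$. For $\tilde\bX_N=\frac1N\sum_{n=1}^N\bX_n\in\prod_vS_v$, this and Jensen's inequality yield
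\[
\|\bJ\tilde\bX_N\|=O(1/N),\qquad |f(\tilde\bX_N)-f^*|\le\Phi(\tilde\bX_N)+|\ip{\bLam^*}{\bJ\tilde\bX_N}|=O(1/N).
\]
The matrix with rows $\bar\bx_N^v$ differs from $\tilde\bX_N$ by $(\bX_0-\bX_N)/N=O(1/N)$, and $f$ is Lipschitz on bounded sets. All three estimates follow. \qed

\section*{Appendix C: Proof of Theorem 3}

\subsection*{Part (a)}
Run \eqref{eq:linear} from rest with a finitely supported input that vanishes for $n\le1$. The block column $\bPsi_n=(\bX_{n+1},\bX_n,\bY_n/\mu,\bE_n/\mu)$ satisfies $\bPsi_0=\bO$ and $\bPsi_{n+1}=\bR\bPsi_n+\bP\bX_{n+2}$. With $\bXi_n$ as in Appendix B, expansion gives
\[
\ip{\bPsi_{n-1}}{\bS\bPsi_{n-1}}=\ip{\bX_n}{\bXi_n}+\tfrac{L\mu}2\big(\|\bX_n\|^2-\|\bX_{n-1}\|^2\big)-M\eta\|\bJ\bX_n\|^2 .
\]
For large $N$, the bound \eqref{eq:alb} thus implies $\sum_n\ip{\bX_n}{\bXi_n}\ge0$.

Write $\bT^L(z)=\sum_{j\ge0}\bA_jz^j$. The coefficients are bounded, since by Assumption~\ref{as:new}(a) the only possible singularity in $|z|\le1$ is a simple pole at $1$. Shifting time and applying the last inequality to real and imaginary parts, we obtain
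\[
\re\sum_{j,k\ge0}\bx_{k+j}^H\bA_j\bx_k\ge0
\]
for every finitely supported sequence $\bx_k\in\bbC^M$. By boundedness of $\bA_j$, this extends to absolutely summable sequences. For $\bx_k=\bar z^{\,k}\bx$ with $|z|<1$, the left side equals $\re\bx^H\bT^L(z)\bx/(1-|z|^2)$. \qed

\subsection*{Part (b)}
Assumption~\ref{as:new}(a) was verified after its statement. Put $c=1-L\mu>\frac12$. The orthogonal subspaces $\spn\{\bone\}$ and $\bone^\perp$ of $\bbC^M$ are invariant under $\bW$ and $\bQ$, so we may check positive realness on each separately.

On $\spn\{\bone\}$, the function $\bT^L$ is the scalar $(1-z)\big(c+\frac{\rho z}{1-(1-\alpha)z}\big)$, which is holomorphic near the closed unit disc. At $z=e^{i\theta}$, its real part is
\[
(1-\cos\theta)\Big(c+\rho\,\frac{\alpha+2\cos\theta}{|1-(1-\alpha)z|^2}\Big)\ge(1-\cos\theta)\Big(c-\frac{2\rho}{\alpha^2}\Big).
\]
This is nonnegative for $\rho\le\alpha^2/4$, and the minimum principle extends the inequality to the disc.

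Now consider $\bone^\perp$. Since $\bW$ is a balanced Laplacian with $w_{vv}\le\frac12$, the Cauchy--Schwarz inequality in each row gives
\[
\|\bW\bx\|^2\le\frac12\sum_{u\ne v}|w_{vu}|\,|x_v-x_u|^2=\re\bx^H\bW\bx ,
\]
and the same holds for $\bQ$. Hence $\|(c\bI-\bW)\bx\|^2\le c^2\|\bx\|^2-(2c-1)\|\bW\bx\|^2$. As $\bW$ is injective on $\bone^\perp$, the operator norm of $c\bI-\bW$ there is at most $c-\sigma$ for some $\sigma>0$.

The symmetric matrix $\bK$ is positive semidefinite. Indeed, let $\bK\bx=\kappa\bx$ with real nonzero $\bx\in\bone^\perp$. Since $\ker\bQ=\ker\bW^T=\spn\{\bone\}$, the matrix $\bQ$ is bijective on $\bone^\perp$. Write $\bx=\bQ\by$ with $\by\in\bone^\perp$ and cancel $\bQ$ in $\bQ\bW\bx=\kappa\bQ\bB\by$. This gives $\bW\bx=\kappa(\alpha\by+\bx)$. So $\bx^T\bW\bx=\kappa(\alpha\by^T\bQ\by+\|\bx\|^2)$, and $\kappa\ge0$.

Finally, write
\[
\bT^L(z)=\big[c\bI-z(c\bI-\bW)\big]+\frac{\rho\bK}{1-z}+\rho\,\frac{z\bQ_z\bB_z^{-1}\bW_z-\bK}{1-z}.
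\]
For $|z|<1$, the Hermitian part of the first term is at least $\sigma\bI$ on $\bone^\perp$. That of the second is positive semidefinite, since $\re\frac1{1-z}>0$. The last fraction does not depend on $\rho$. Its numerator is holomorphic near the closed disc and vanishes at $z=1$, so its norm is at most some $C'>0$ on the disc. Thus any $\rho\le\min\{\alpha^2/4,\ \sigma/C'\}$ suffices. \qed

\end{document}
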